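\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\def\x{{\bm x}}
\def\X{{\mathcal{X}}}
\def\D{{\mathcal{D}}}
\def\R{{\mathbb{R}}}
\def\acc{{\mathrm{acc}}}

\begin{document}

\begin{frontmatter}

\title{On the Consistency of Thresholding after AUC Pairwise Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pairwise surrogate losses of AUC ignore an additive constant in the score function, so the learned scores need a threshold before they can classify. Gao and Zhou proved that, for exponential loss, the threshold minimizing the univariate version of the same loss gives a Bayes consistent classifier. Their argument uses the fact that the pairwise and univariate problems have the same solutions up to a shift, which fails for most other losses.

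In this paper, we determine all convex non-increasing losses for which this procedure works. It is consistent with accuracy if and only if the loss is differentiable and its logarithm is Lipschitz on the negative half-line. We then give a regret bound in terms of an explicit modulus of the loss and show, under a mild tail condition, that no post-processing of the scores improves it beyond constants. The optimal exponent is $1/2$ for exponential, logistic and distance-weighted loss, $1/3$ for general hinge loss, and $(q-1)/(2q-1)$ for $q$-norm hinge loss; the earlier exponent for exponential loss was $1/4$. The same upper bound holds for a closed-form estimate of the class probability. Finally, we prove that the threshold has to be fitted with the loss that was used for ranking, unless the two losses share a logistic link.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
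A common way to optimize AUC (area under ROC curve) is to minimize the expectation of $\phi(f(\x)-f(\x'))$, where $\x$ is a positive instance, $\x'$ is a negative instance and $\phi$ is a convex loss. The resulting score function $f$ is often used to make decisions as well as to rank. This calls for a threshold, about which the pairwise objective appears to say nothing.

\citet{GZ} proposed a simple rule for exponential loss: keep $f$ fixed, and take the threshold $t$ that minimizes the univariate risk $E[\phi(y(f(\x)-t))]$. This is a convex problem in one variable. They proved that the classifier so obtained is consistent with accuracy, by showing that $f-t$ nearly minimizes the univariate risk over all functions.

The same paper studies the AUC consistency of several other losses, among them distance-weighted loss, $q$-norm hinge loss and general hinge loss. For these, the optimal score of an instance depends on the whole distribution, and in general no shift of it minimizes the univariate risk. The thresholding rule still makes sense, and so it is natural to ask: \emph{for which losses does it find the Bayes classifier, and how fast?}

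\subsection{Our Contribution}
We first prove that the rule is consistent with accuracy if and only if $\phi$ is differentiable and $\ln\phi$ is Lipschitz on $(-\infty,0]$ (Theorem~\ref{thm:char}). All the losses just named qualify. The reason is that the fitted threshold is the score that the pairwise problem would give to an extra instance of negligible mass whose label is a fair coin. The Lipschitz condition cannot be dropped: with an AUC consistent loss that grows faster than exponentially, the rule can misclassify a whole class while the pairwise risk tends to zero.

We then find the worst-case rate at which pairwise surrogate regret controls accuracy regret (Theorems~\ref{thm:upper} and \ref{thm:lower}). The lower bound applies to every classifier that is a function of the scores, so the convex rule is as good, up to constants, as the best threshold chosen with knowledge of the distribution. The rates separate losses that behave alike in binary classification: logistic loss has exponent $1/2$, whereas least-square hinge loss has exponent $1/3$. The upper bound extends to unequal costs and to class probability estimation.

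Finally, we ask whether one may rank with one loss and fit the threshold with another. We show that this is possible only if the losses are proportional or have the same logistic link (Theorem~\ref{thm:pair}).

\subsection{Related Work}
The relation between ranking and classification with exponential loss goes back to \citet{RS}, who compared AdaBoost with RankBoost on a finite sample; \citet{ER} extended it to the $P$-norm push. The closest result to ours is \citet[Theorem~7]{GZ}, which bounds the accuracy regret of the thresholding rule by the fourth root of the pairwise exponential regret. \citet{MMZ} studied the opposite direction. They bounded pairwise surrogate regret by univariate surrogate regret for exponential and logistic loss, and gave a negative result for hinge loss. These works compare two surrogate problems with each other. That approach is not available for general losses, as an example in Section~\ref{sec:con} shows.

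\citet{NA} proved that the threshold with the smallest $0/1$ error has regret at most of the order of the square root of the AUC regret. Together with the square-root AUC bounds for exponential and logistic loss \citep{GZ}, this again gives exponent $1/4$. They also studied probability estimation by isotonic regression on the scores, a method proposed by \citet{MJVEO}. Neither procedure uses the loss that produced the scores. We use it, and we bound the accuracy regret without passing through AUC.

\citet{UL} and \citet{GZ} derived the first-order condition for pairwise minimizers and used it to show that these minimizers order instances correctly. They also found the ties produced by hinge loss, which our lower-bound construction generalizes. The special role of the logistic link in pairwise problems was identified by \citet{UL} and \citet{MW}. Our reading of the first-order condition as the stationarity of a Markov chain resembles that of \citet{MG} for choice models. For regret bounds in binary classification we refer to \citet{Zhang} and \citet{BJM}.

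\subsection{Organization}
Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:con} characterizes consistency, Section~\ref{sec:bounds} gives the regret bounds, and Section~\ref{sec:pair} treats thresholds fitted with a second loss. The longer proofs are collected in Section~\ref{sec:pf}, and Section~\ref{sec:end} lists some open problems.

\section{Preliminaries}\label{sec:pre}
Let $\D$ be a distribution on $\X\times\{+1,-1\}$, with $\eta(\x)=\Pr[y=+1|\x]$ and $p=\Pr[y=+1]\in(0,1)$. We describe it by the two measures
\[
\mu(S)=\Pr[\x\in S,\,y=+1],\qquad \nu(S)=\Pr[\x\in S,\,y=-1].
\]
All sets and functions are measurable. We write $R_\acc(f)$ for the error of the classifier that predicts $+1$ exactly when $f(\x)>0$, and $R^*_\acc$ for the Bayes error. Their difference, the \emph{accuracy regret}, is the integral of $|2\eta-1|$ over the instances where the prediction disagrees with the sign of $2\eta-1$.

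By a \emph{loss} we mean a convex non-increasing function $\phi\colon\R\to[0,\infty)$ with $\phi(0)>0$ and $\phi(+\infty)=0$. The last requirement only fixes an additive constant. We put
\[
g=-\phi',\qquad g_0=g(0)>0,\qquad \tau=\sup\{s\colon g(s)>0\}\in(0,\infty],
\]
where $\phi'$ means the average of the one-sided derivatives at a point of non-differentiability. Thus $g$ is non-increasing, $g(+\infty)=0$ and $\phi(-\infty)=\infty$. If $\phi$ is differentiable, then $g$ is continuous. Our examples are the five consistent families of \citet{GZ}:
\begin{center}
\begin{tabular}{ll}
exponential loss & $g(s)=e^{-s}$,\\
logistic loss & $g(s)=1/(1+e^{s})$,\\
distance-weighted loss, $\rho>0$ & $g(s)=\max(s,\rho)^{-2}$,\\
$q$-norm hinge loss, $q>1$ & $g(s)=q(1-s)_+^{q-1}$,\\
general hinge loss, $0<\rho\le1$ & $g(s)=\min\{1,(1+\rho-s)_+/(2\rho)\}$.
\end{tabular}
\end{center}

The pairwise risk is $R_\phi(f)=E[\phi(f(\x)-f(\x'))\,|\,y=+1,y'=-1]$, and $R^*_\phi$ is its infimum over all $f\colon\X\to\R$. It is convenient to remove the conditioning. Let
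\[
W(f)=\iint\phi(f(\x)-f(\x'))\,d\mu(\x)\,d\nu(\x'),\qquad W^*=\inf_fW(f)\le\phi(0),
\]
and define the \emph{pairwise regret}
\[
r(f)=W(f)-W^*=p(1-p)\big(R_\phi(f)-R^*_\phi\big).
\]
For a given $f$ we use four functions of $t\in\R$:
\begin{align*}
A(t)&=\int\phi(t-f)\,d\nu,& a(t)&=\int g(t-f)\,d\nu,\\
B(t)&=\int\phi(f-t)\,d\mu,& b(t)&=\int g(f-t)\,d\mu.
\end{align*}
Here $a$ is non-increasing and $b$ is non-decreasing. The univariate risk of $f-t$ is $A(t)+B(t)$, and a \emph{$\phi$-threshold} of $f$ is any $t$ at which this sum is finite and minimal.

Replacing $(f,t,\mu,\nu)$ by $(-f,-t,\nu,\mu)$ preserves $W$ and exchanges $(A,a)$ with $(B,b)$. We refer to this as \emph{symmetry}.

\section{Consistency with Accuracy}\label{sec:con}
\begin{definition}
A loss $\phi$ is threshold-consistent if, for every instance space, every distribution, and every sequence of functions $f_n$ with $\phi$-thresholds $t_n$,
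\[
R_\phi(f_n)\to R^*_\phi\quad\text{implies}\quad R_\acc(f_n-t_n)\to R^*_\acc.
\]
\end{definition}

For exponential loss, \citet[Theorem~6]{GZ} obtain this property by proving that the univariate risk of $f_n-t_n$ converges to its infimum. Such a statement is false in general. Take $\phi(s)=(1-s)_+^2$ and two instances with $\eta=1/4$ and $\eta=3/4$. The univariate minimizer is $2\eta-1$, whose two values differ by $1$. The two values of a pairwise minimizer differ by $4/5$, and no shift repairs this.

The following class of losses will turn out to be the right one.
\begin{definition}
A loss is regular if it is differentiable and, for some $C>0$,
\begin{equation}\label{eq:reg}
g(s)\le C\phi(s)\quad\text{for all }s\le0,
\end{equation}
that is, $\ln\phi$ is Lipschitz on $(-\infty,0]$.
\end{definition}

\begin{lemma}\label{lem:basic}
Suppose that $\phi$ is regular and $W(f)<\infty$, or that $\phi$ is differentiable and $f$ is bounded. Then $A$ and $B$ are finite and continuously differentiable, with $A'=-a$ and $B'=b$. For $0<c<1$, the function $cA+(1-c)B$ has a minimizer, and its minimizers are the solutions of $ca(t)=(1-c)b(t)$.
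\end{lemma}
\begin{proof}
Finiteness is clear for bounded $f$. If $\phi$ is regular, then $g\le C(\phi+\phi(0))$ on $\R$, and hence $\phi(s-\delta)\le e^{C\delta}(\phi(s)+\phi(0))$ for $\delta\ge0$. By Fubini's theorem, each of $A$ and $B$ is finite at some point, and therefore everywhere. Difference quotients of a convex function are monotone, so we may differentiate under the integral. Finally, $A$ and $B$ are convex and non-negative, with $A(-\infty)=B(+\infty)=\infty$.
\end{proof}

\subsection{The Threshold is Correct for Exact Minimizers}
Imagine an extra instance of negligible mass, with conditional probability $c$ and score $t$. Per unit of mass, it contributes $cA(t)+(1-c)B(t)$ to $W$. For $c=1/2$ its optimal scores are exactly the $\phi$-thresholds. One expects real instances with $\eta>1/2$ to be ranked above it, and those with $\eta<1/2$ below it. The next lemma makes this comparison quantitative.

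\begin{lemma}\label{lem:key}
Under the assumptions of Lemma~\ref{lem:basic}, let $t\in\R$, $\delta>0$ and $S\subseteq\{f\le t\}$. Then
\[
r(f)\ge\delta\big[\mu(S)\,a(t+\delta)-\nu(S)\,b(t+\delta)\big].
\]
\end{lemma}
\begin{proof}
Raise $f$ by $\delta$ on $S$. Consider a positive $\x$ and a negative $\x'$. If only $\x$ lies in $S$, the loss of the pair falls by at least $\delta g(t+\delta-f(\x'))$. If only $\x'$ lies in $S$, it grows by at most $\delta g(f(\x)-t-\delta)$. Other pairs are unaffected. Therefore
\[
r(f)\ge\delta\Big[\mu(S)\int_{\X\setminus S}g(t+\delta-f)\,d\nu-\nu(S)\int_{\X\setminus S}g(f-t-\delta)\,d\mu\Big].
\]
Extending both integrals to $\X$ increases the first term in the bracket by at most $g_0\mu(S)\nu(S)$, and the subtracted term by at least this amount.
\end{proof}

\begin{corollary}\label{cor:exact}
Under the assumptions of Lemma~\ref{lem:basic}, if $f$ minimizes $R_\phi$ and $t$ is a $\phi$-threshold of $f$, then $R_\acc(f-t)=R^*_\acc$.
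\end{corollary}
\begin{proof}
Let $S=\{f\le t,\ \eta>1/2\}$ and $m=a(t)=b(t)$, so that $m\ge g_0\mu(S)$. Dividing by $\delta$ in Lemma~\ref{lem:key} and letting $\delta\to0$ gives $m(\mu(S)-\nu(S))\le0$. Both factors would be positive if $S$ had positive probability. So $S$ is null, and by symmetry so is $\{f\ge t,\ \eta<1/2\}$.
\end{proof}

\subsection{Necessary and Sufficient Condition}
Approximate minimizers raise a further difficulty. The pairwise risk weighs a badly scored instance by $\phi$, but the equation for the threshold weighs it by $g$. If $g/\phi$ is large, a set of instances can be negligible for the risk and still determine the threshold. Apart from non-differentiability, this is the only obstruction.

\begin{theorem}\label{thm:char}
For a loss $\phi$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\phi$ is threshold-consistent.
\item[(ii)] For each $\Delta>0$ there is $r_0>0$, depending only on $\phi$ and $\Delta$, such that $r(f)<r_0$ implies $R_\acc(f-t)-R^*_\acc<\Delta$ for every distribution, every $f$ and every $\phi$-threshold $t$ of $f$.
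\item[(iii)] $\phi$ is regular.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:char}. All five families of Section~\ref{sec:pre} are regular, and hence threshold-consistent. Hinge loss is not. Neither is $\phi(s)=\exp(e^{-s})-1$, although it is smooth, strictly convex and decreasing, and so satisfies the condition of \citet[Theorem~2]{GZ} for AUC consistency. Exponential loss thus has the fastest type of growth that the thresholding rule tolerates.

\section{Regret Bounds}\label{sec:bounds}
We now make part (ii) of Theorem~\ref{thm:char} explicit, first in general and then for the five families.

\subsection{Matching Bounds for General Losses}
Let $\phi$ be differentiable. For $s<s'$ with $g(s)>g(s')$, put
\[
L(s,s')=\frac{(s'-s)\,g(s)}{g(s)-g(s')}\ \ge\ s'-s .
\]
This is the distance from $s$ to the zero of the secant of $g$ through $s$ and $s'$.
\begin{definition}
For $0<\epsilon<1$, a pair $s<s'$ is an $\epsilon$-drop if
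\[
g(s)-g(s')\ge\epsilon\max\{g(s),g_0\}.
\]
The secant modulus $\omega(\epsilon)$ is the infimum of $L(s,s')$ over all $\epsilon$-drops.
\end{definition}
The modulus is finite and non-decreasing, and it is unchanged when $\phi$ is multiplied by a positive constant.

The upper bound is no harder to prove with unequal costs. For $0<c<1$, let
\[
\Delta_c(f,t)=2E\big[\,|\eta-c|\ I[(\eta-c)(f-t)\le0]\,\big],
\]
where $I$ is the indicator function. This is twice the regret of $f-t$ when a false positive costs $c$ and a false negative costs $1-c$, with ties resolved in the worst way. In particular, $R_\acc(f-t)-R^*_\acc\le\Delta_{1/2}(f,t)$.

\begin{theorem}\label{thm:upper}
Let $\phi$ be regular, $W(f)<\infty$ and $0<c<1$, and let $t$ minimize $cA+(1-c)B$. If $0<\Delta\le\Delta_c(f,t)$, then
\begin{equation}\label{eq:upper}
r(f)\ \ge\ \frac{g_0}{64}\,\Delta^2\,\omega(\Delta/16).
\end{equation}
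In particular, this holds when $t$ is a $\phi$-threshold and $\Delta=R_\acc(f-t)-R^*_\acc>0$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\phi$ be regular, and suppose that $\ln g$ is Lipschitz on some half-line $(-\infty,-T]$. Then $\omega>0$, and there is $\kappa>0$, depending only on $\phi$, with the following property. For each $0<\Delta\le1/(2\kappa)$ there are a distribution on a finite set, with $p=1/2$, and a function $f$ such that
\[
r(f)\ \le\ \kappa\,\Delta^2\,\omega(\kappa\Delta),
\]
while every classifier that depends on $\x$ only through $f(\x)$ has accuracy regret at least $\Delta$.
\end{theorem}

These theorems are proved in Sections~\ref{pf:upper} and \ref{pf:lower}. Together they show that $\Delta^2\omega(\Delta)$ is the exact worst-case rate, up to constant factors in the value and in the argument.

\subsection{Optimal Exponents for Specific Losses}
\begin{corollary}\label{cor:rates}
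Let $t$ be a $\phi$-threshold of $f$, and let $r=r(f)$. Then $R_\acc(f-t)-R^*_\acc$ is at most
\begin{center}
\begin{tabular}{ll}
$2\,r^{1/2}$ & for exponential loss,\\
$(128\,r)^{1/2}$ & for logistic loss,\\
$(128\,\rho\,r)^{1/2}$ & for distance-weighted loss,\\
$16\,r^{(q-1)/(2q-1)}$ & for $q$-norm hinge loss,\\
$8\,(r/\rho)^{1/3}$ & for general hinge loss.
\end{tabular}
\end{center}
No exponent can be increased, whatever function of the scores is used to classify. For exponential loss and its $\phi$-threshold, the constant $2$ is also optimal.
\end{corollary}

The proof is in Section~\ref{pf:rates}. In our notation, the bound of \citet[Theorem~7]{GZ} for exponential loss is $2r^{1/4}$.

For $q=2$ we obtain exponent $1/3$ for least-square hinge loss, whose exponent as a univariate loss is $1/2$ \citep{Zhang,BJM}. The univariate rate depends on the behavior of $\phi$ near $0$. Here the rate is set by the point $s=1$, because most of the mass can lie at distance almost $1$ from the threshold and hold the scores near the threshold in place.

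\subsection{Regret Bound for Class Probabilities}
Varying the cost $c$ turns the scores into probabilities, by a formula that needs no further fitting. The passage from all costs to squared error is standard \citep{Schervish,LZ}.

\begin{corollary}\label{cor:prob}
Let $\phi$ be regular and $W(f)<\infty$, and define
\[
\hat\eta(\x)=\frac{b(f(\x))}{a(f(\x))+b(f(\x))}.
\]
If $\Delta=E[(\hat\eta-\eta)^2]$ is positive, then it satisfies Eqn.~\eqref{eq:upper}.
\end{corollary}
\begin{proof}
Since $g$ is positive near $0$, the sum $a+b$ is positive on the support of the law of $f(\x)$. So $\hat\eta$ is defined almost everywhere. Let $t_c$ minimize $cA+(1-c)B$. The function $ca-(1-c)b$ is non-increasing and vanishes at $t_c$. Hence $\hat\eta<c$ implies $f<t_c$, and $\hat\eta>c$ implies $f>t_c$. It follows that
\[
\Delta_c(f,t_c)\ge2E\big[\,|\eta-c|\ I[c\text{ lies strictly between }\eta\text{ and }\hat\eta]\,\big].
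\]
The integral of the right side over $0<c<1$ is $\Delta$. Thus $\Delta_c(f,t_c)\ge\Delta$ for some $c$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\section{Thresholding with a Different Loss}\label{sec:pair}
One might suspect that the scores of a pairwise minimizer are so good that any reasonable loss would locate the threshold. This is not the case. Below, a \emph{finite noisy distribution} is a distribution on a finite set with $0<\eta<1$.

\begin{theorem}\label{thm:pair}
For differentiable losses $\phi$ and $\psi$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every finite noisy distribution, every minimizer $f$ of $R_\phi$ and every $\psi$-threshold $t$ of $f$, we have $R_\acc(f-t)=R^*_\acc$.
\item[(ii)] For every finite noisy distribution, every minimizer of $R_\phi$ minimizes $R_\psi$.
\item[(iii)] Either $\psi$ is a positive multiple of $\phi$, or there is $\beta>0$ such that
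\begin{equation}\label{eq:link}
\phi'(-s)=e^{\beta s}\phi'(s)\quad\text{and}\quad\psi'(-s)=e^{\beta s}\psi'(s)\qquad\text{for all }s\in\R.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:pair}. Eqn.~\eqref{eq:link} says that both losses have the univariate minimizer $\beta^{-1}\ln(\eta/(1-\eta))$. For example, scores from pairwise exponential loss may be thresholded with $\ln(1+e^{-2s})$, but not with $\ln(1+e^{-s})$. Scores from distance-weighted, $q$-norm hinge or general hinge loss admit no differentiable loss other than multiples of their own.

\section{Proofs}\label{sec:pf}

\subsection{Two Lemmas on Finite Distributions}\label{pf:finite}
A \emph{configuration} is a finite list of instances with scores $s_i$ and masses $\mu_i,\nu_i>0$. Scores may coincide, and the total mass need not be $1$. Pairwise regret and accuracy regret are defined by the same formulas as before. The configuration is \emph{balanced} for $\phi$ if
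\begin{equation}\label{eq:bal}
\mu_i\sum_j\nu_j\,g(s_i-s_j)=\nu_i\sum_j\mu_j\,g(s_j-s_i)\qquad\text{for all }i.
\end{equation}
For differentiable $\phi$, this says that the gradient of $W$ vanishes, so it holds exactly when the scores minimize $W$. Balance is preserved when all the $\mu_i$, or all the $\nu_i$, are multiplied by one positive number.

\begin{lemma}\label{lem:chain}
Suppose that the gaps between consecutive scores, in sorted order, are less than $\tau$, and let $\nu_i=1$ for all $i$. Then there are $\mu_i>0$ for which the configuration is balanced.
\end{lemma}
\begin{proof}
Eqn.~\eqref{eq:bal} says that $(\mu_i)$ is stationary for the continuous-time Markov chain with rate $g(s_i-s_j)$ from $i$ to $j$. Between consecutive scores the rates are positive in both directions. The chain is therefore irreducible, and it has a positive stationary vector.
\end{proof}

The next lemma splits an instance with $\eta=1/2$ into two instances with opposite Bayes labels, and bounds the pairwise regret of leaving them tied.

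\begin{lemma}\label{lem:split}
Consider a balanced configuration with two distinct instances $0$ and $1$ such that
\[
s_0=0,\quad\mu_0=\nu_0=w,\qquad s_1=z,\quad\mu_1=\lambda,
\]
and let $m=\sum_j\nu_jg(-s_j)=\sum_j\mu_jg(s_j)$. Let $s\le z\le s'$ and $d>0$ be such that every number in $[g(z)-d,\,g(z)+d]$ is the negative of a subgradient of $\phi$ at some point of $[s,s']$. Let $0<\theta\le1/2$ satisfy $4\theta m\le\lambda d$.

Replace instance $0$ by two instances $+$ and $-$, both with score $0$, and with masses $\mu_\pm=w(1\pm\theta)/2$ and $\nu_\pm=w(1\mp\theta)/2$. Then the pairwise regret of the scores is at most $\theta wm(s'-s)$, and every classifier that is a function of the scores has accuracy regret at least $\theta w$.
\end{lemma}
\begin{proof}
Such a classifier gives the two new instances the same label, and $\mu_\pm-\nu_\pm=\pm\theta w$. This proves the second claim.

For the first we use weak duality. Put $d_\pm=\theta wm/(\lambda\nu_\pm)$. Since $\nu_\pm\ge w/4$, we have $0<d_\pm\le d$. In the new configuration let $\gamma_{ij}=g(s_i-s_j)$, except that $\gamma_{1\pm}=g(z)\pm d_\pm$. We claim that
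\begin{equation}\label{eq:dual}
\mu_i\sum_j\nu_j\gamma_{ij}=\nu_i\sum_j\mu_j\gamma_{ji}\qquad\text{for all }i.
\end{equation}
For $i=\pm$, the left side is $\mu_\pm m$ and the right side is $\nu_\pm m\pm\theta wm$, which are equal. For $i=1$, the only change from Eqn.~\eqref{eq:bal} is the term $\lambda(\nu_+d_+-\nu_-d_-)=0$. For other $i$ nothing has changed.

Choose $u_{ij}$ at which $-\gamma_{ij}$ is a subgradient of $\phi$. We take $u_{ij}=s_i-s_j$, except for $u_{1+}\in[s,z]$ and $u_{1-}\in[z,s']$. For any scores $h=(h_i)$,
\[
W(h)\ge\sum_{i,j}\mu_i\nu_j\big[\phi(u_{ij})-\gamma_{ij}(h_i-h_j-u_{ij})\big].
\]
By Eqn.~\eqref{eq:dual} the right side does not depend on $h$, so it is a lower bound on $W^*$. Evaluating it at $h_i=s_i$ shows that the pairwise regret is at most
\begin{align*}
\sum_\pm\lambda\nu_\pm\big[\phi(z)-\phi(u_{1\pm})+\gamma_{1\pm}(z-u_{1\pm})\big]
&\le\sum_\pm\lambda\nu_\pm d_\pm|z-u_{1\pm}|\\
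&\le\theta wm(s'-s),
\end{align*}
where we used $\phi(z)-\phi(u)\le-g(z)(z-u)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}\label{pf:char}
We first show that a near-minimizer cannot put much weight on negative instances far above a substantial set of positive ones.

\begin{lemma}\label{lem:tail}
Let $\phi$ be a loss and $\xi,\zeta>0$. There are $T,r_0>0$, depending only on $\phi$, $\xi$ and $\zeta$, such that whenever $r(f)\le r_0$ and $t\in\R$,
\begin{align*}
\mu(f\le t)\ge\xi\quad&\text{implies}\quad\int_{\{f\ge t+T\}}\phi(t-f)\,d\nu\le\zeta,\\
\nu(f\ge t)\ge\xi\quad&\text{implies}\quad\int_{\{f\le t-T\}}\phi(f-t)\,d\mu\le\zeta.
\end{align*}
\end{lemma}
\begin{proof}
By symmetry and translation it is enough to prove the first implication for $t=0$. Let $r_0=\min\{\phi(0),\xi\zeta/4\}$, so that $W(f)\le2\phi(0)$. For $\ell>0$ we also have $W(f)\ge\xi\,\phi(-\ell)\,\nu(f\ge\ell)$.

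Replace $f$ by $\min(f,2\ell)$, and consider a positive $\x$ and a negative $\x'$. The loss of this pair can grow only if $f(\x)>2\ell$. In that case the new loss is at most $\phi(0)$, and it is at most $\phi(\ell)$ unless $f(\x')\ge\ell$. The total growth is therefore at most
\[
\phi(\ell)+\phi(0)\,\nu(f\ge\ell)\le\phi(\ell)+\frac{2\phi(0)^2}{\xi\,\phi(-\ell)}.
\]
Fix $\ell$ so that the right side is at most $\xi\zeta/4$, and then fix $T\ge2\ell$ with $\phi(-T)\ge2\phi(-2\ell)$. If $f(\x)\le0$ and $f(\x')\ge T$, convexity shows that the loss of the pair falls by at least
\[
\phi(-f(\x'))-\phi(-2\ell)\ge\tfrac12\phi(-f(\x')).
\]
Hence
\[
\frac{\xi\zeta}{4}\ge r(f)\ge\frac{\xi}{2}\int_{\{f\ge T\}}\phi(-f)\,d\nu-\frac{\xi\zeta}{4},
\]
which is the claim.
\end{proof}

Clearly (ii) implies (i). We prove the two remaining implications.

\medskip\noindent\textbf{(iii) implies (ii).}
Suppose that $t$ is a $\phi$-threshold of $f$ and that $f-t$ has accuracy regret at least $\Delta$. We bound $r(f)$ from below, and every constant chosen will depend only on $\phi$ and $\Delta$. We may assume that $W(f)<\infty$ and $t=0$. By symmetry we may also assume that $S=\{f\le0,\ \eta>1/2\}$ satisfies $\mu(S)-\nu(S)\ge D$, where $D=\Delta/2$. Put $\zeta=g_0D^2/8$ and $m=a(0)=b(0)$. Then
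\[
m\ge g_0\mu(S)\ge g_0D\ge8\zeta.
\]

Since $\mu(f\le0)\ge D$, Lemma~\ref{lem:tail} and Eqn.~\eqref{eq:reg} give $T_1,r_1>0$ such that $r(f)\le r_1$ implies
\begin{equation}\label{eq:tail1}
\int_{\{f\ge T_1\}}g(-f)\,d\nu\le\zeta.
\end{equation}
Assume $r(f)\le r_1$, and choose $T_2>0$ with $g(T_2)\le\zeta$. Splitting the integral $a(0)$ at $f=-T_2$ and $f=T_1$ gives $m\le2\zeta+g(-T_1)\,\nu(f\ge-T_2)$. Thus
\[
\nu(f\ge-T_2)\ge\zeta/g(-T_1).
\]
On $\{f\le-T_2\}$, Eqn.~\eqref{eq:reg} yields $g(f-1)\le C\phi(f-1)\le Ce^{C(T_2+1)}\phi(f+T_2)$. So the second part of Lemma~\ref{lem:tail}, applied at $-T_2$, gives $T_3,r_2>0$ such that $r(f)\le r_2$ implies
\begin{equation}\label{eq:tail2}
\int_{\{f\le-T_2-T_3\}}g(f-1)\,d\mu\le\zeta.
\end{equation}
Assume $r(f)\le r_2$ as well.

Let $T=\max\{T_1,T_2+T_3+1\}$. The function $g$ is uniformly continuous on $[-T,\infty)$, so there is $\delta\in(0,1]$ with $g(s)-g(s+\delta)\le\zeta$ for $s\ge-T$. Together with Eqns.~\eqref{eq:tail1} and \eqref{eq:tail2}, this gives
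\[
a(\delta)\ge m-2\zeta,\qquad b(\delta)\le m+2\zeta.
\]
Lemma~\ref{lem:key} now yields $r(f)\ge\delta(mD-2\zeta)\ge6\delta\zeta$. In every case $r(f)\ge\min\{r_1,r_2,6\delta\zeta\}$, which proves (ii).

\medskip\noindent\textbf{(i) implies (iii).}
Suppose first that $\phi$ is not differentiable at $z$. Choose an integer $N\ge1$ with $|z|/N<\tau$, and apply Lemma~\ref{lem:chain} to the scores $jz/N$, $0\le j\le N$. Rescale so that the first instance has equal positive and negative mass and the total mass is $1$. Apply Lemma~\ref{lem:split} to the first and last instances, with $s=s'=z$, with $d$ equal to half the jump of $\phi'$ at $z$, and with $\theta$ small. We obtain an exact minimizer of $R_\phi$ for which every threshold has accuracy regret at least $\theta w>0$. It has a $\phi$-threshold, because $A+B$ is continuous and tends to infinity in both directions. So (i) fails.

Suppose next that $\phi$ is differentiable but $g(-T_n)/\phi(-T_n)\to\infty$ for some $T_n\ge0$. Put $e_n=g_0/g(-T_n)$. Then $e_n\phi(-T_n)\to0$, and so $e_n\to0$. Let $\x$ be uniform on $[0,1]$, with label $+1$ exactly on $[0,1/2)$. For large $n$ define
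\[
f_n=-T_n\ \text{ on }[0,e_n),\qquad f_n=n\ \text{ on }[e_n,1/2),\qquad f_n=0\ \text{ on }[1/2,1].
\]
Then $W(f_n)\le e_n\phi(-T_n)+\phi(n)\to0$. However, $b(0)\ge e_ng(-T_n)=g_0$ and $a(0)=g_0/2$. By Lemma~\ref{lem:basic}, $f_n$ has a $\phi$-threshold $t_n$, and $t_n<0$. All negative instances are then misclassified, so $R_\acc(f_n-t_n)\ge1/2$ while $R^*_\acc=0$. Again (i) fails.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
Let $\epsilon=\Delta/16$. We may assume that $\omega(\epsilon)>0$. Put
\[
S=\{f\le t,\ \eta>c\},\qquad\sigma=(1-c)\mu(S),\qquad D=\sigma-c\,\nu(S).
\]
Then $D$ is the integral of $\eta-c$ over $S$. By symmetry, which also replaces $c$ by $1-c$, we may assume that $D\ge\Delta/4=4\epsilon$.

By Lemma~\ref{lem:basic}, $a(t)=(1-c)M$ and $b(t)=cM$, where $M=a(t)+b(t)$. We have $cM\ge g_0\mu(S)$ because $f\le t$ on $S$, and $\mu(S)\ge c(\mu(S)+\nu(S))$ because $\eta>c$ on $S$. Therefore
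\begin{equation}\label{eq:M}
M\ge g_0\big(\mu(S)+\nu(S)\big)\qquad\text{and}\qquad M\ge\frac{g_0\sigma}{c(1-c)}\ge4g_0\sigma.
\end{equation}

Let $\alpha=D/(4\sigma)$ and $\delta=\alpha\,\omega(\epsilon)$. Since $D\le\sigma\le1$, we have $\epsilon\le\alpha\le1/4$. If $(s,s+\delta)$ is an $\epsilon$-drop, the definition of $\omega$ gives $g(s)-g(s+\delta)\le\alpha g(s)$. Otherwise $g(s)-g(s+\delta)<\epsilon g(s)+\epsilon g_0$. So for all $s$,
\[
g(s+\delta)\ge(1-\alpha)g(s)-\epsilon g_0.
\]
Integrating, we obtain
\[
a(t+\delta)\ge(1-\alpha)a(t)-\epsilon g_0,\qquad(1-\alpha)\,b(t+\delta)\le b(t)+\epsilon g_0.
\]
Now $\mu(S)a(t)=\sigma M$ and $\nu(S)b(t)=(\sigma-D)M$. Using the first part of Eqn.~\eqref{eq:M},
\begin{align*}
&(1-\alpha)\big[\mu(S)a(t+\delta)-\nu(S)b(t+\delta)\big]\\
&\qquad\ge M\big[(1-\alpha)^2\sigma-\sigma+D\big]-\epsilon g_0\big(\mu(S)+\nu(S)\big)\\
&\qquad\ge M(D-2\alpha\sigma-\epsilon)\ \ge\ MD/4.
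\end{align*}
Lemma~\ref{lem:key} and the second part of Eqn.~\eqref{eq:M} give
\[
r(f)\ge\frac{\delta MD}{4}=\frac{\omega(\epsilon)D^2M}{16\sigma}\ge\frac{g_0\,\omega(\epsilon)D^2}{4}\ge\frac{g_0}{64}\,\Delta^2\omega(\epsilon),
\]
as required.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
After scaling $\phi$ we may assume that $g_0=1$. We may also assume that $T\ge0$. Let $K\ge1$ be a Lipschitz constant of $\ln g$ on $(-\infty,-T]$. The constants $\kappa_1$ and $\kappa_2$ below depend only on $\phi$.

\medskip\noindent\textbf{Choice of a drop.}
Consider an $\epsilon$-drop with $s<-T-1$. If $s'>-T$, then $L(s,s')\ge1$. If $s'\le-T$, then $g(s)-g(s')\le K(s'-s)g(s)$. In both cases $L(s,s')\ge1/K$. For $\epsilon$-drops with $s\ge-T-1$, uniform continuity of $g$ on $[-T-1,\infty)$ bounds $s'-s$ from below. Hence $\omega(\epsilon)>0$.

We claim that for every $\epsilon\le1/2$ there is an $\epsilon$-drop with
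\begin{equation}\label{eq:drop}
s\ge-T-1\qquad\text{and}\qquad L(s,s')\le\kappa_1\omega(\epsilon).
\end{equation}
Start from a drop with $L(s,s')\le2\omega(\epsilon)$. If it has $s<-T-1$, then $\omega(\epsilon)\ge1/(2K)$, and we use instead a fixed pair $(0,\bar s)$ with $g(\bar s)=1/2$. This proves the claim with $\kappa_1=\max\{2,4K\bar s\}$.

For this drop put $d=(g(s)-g(s'))/2\ge\epsilon/2$, and choose $z\in(s,s')$ with $g(z)=(g(s)+g(s'))/2$. Then $d\le g(z)\le g(s)$, and the hypothesis on subgradients in Lemma~\ref{lem:split} holds.

\medskip\noindent\textbf{Choice of a configuration.}
We construct a configuration and a number $\theta$ that satisfy the other hypotheses of Lemma~\ref{lem:split}, together with
\begin{equation}\label{eq:conf}
\theta w=\Delta,\qquad m\le\frac{\kappa_2\Delta\,g(s)}{d},\qquad\max\Big\{\sum_i\mu_i,\sum_i\nu_i\Big\}\le\frac{\kappa_2\Delta}{d}.
\end{equation}

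If $z\ge0$, use only the instances $0$ and $1$, with
\[
\lambda=\frac{8\Delta}{d},\qquad w=\lambda g(z),\qquad\nu_1=\frac{\lambda g(z)}{g(-z)},\qquad\theta=\frac{d}{8g(z)}\le\frac18.
\]
This configuration is balanced, $m=2w$ and $4\theta m=\lambda d$. Since $w,\nu_1\le\lambda$, Eqn.~\eqref{eq:conf} holds for any $\kappa_2\ge16$.

If $z<0$, then $|z|\le T+1$ and $g(s)\ge1$. Fix an integer $N\ge1$ with $(T+1)/N<\tau$, and let
\[
Q=\frac{(N+1)\,g(-T-1)}{g((T+1)/N)},\qquad\theta=\frac{d}{4(N+1)Q^N},\qquad w=\frac{\Delta}{\theta}.
\]
We have $\theta\le1/2$ because $d\le g(-T-1)\le Q$. Apply Lemma~\ref{lem:chain} to the scores $jz/N$, $0\le j\le N$, and rescale so that $\nu_j=w$ for all $j$ and $\mu_0=w$. The last instance plays the role of instance $1$ in Lemma~\ref{lem:split}. Eqn.~\eqref{eq:bal} gives $\mu_{j\pm1}\le Q\mu_j$, and therefore $Q^{-N}w\le\mu_j\le Q^Nw$. All scores are non-positive, so $m=w\sum_jg(-s_j)\le(N+1)w$. Hence $4\theta m\le dwQ^{-N}\le\lambda d$, and Eqn.~\eqref{eq:conf} holds with $\kappa_2=4(N+1)^2Q^{2N}$. This value is at least $16$, and we use it in both cases.

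\medskip\noindent\textbf{Completion of the distribution.}
Take $\epsilon=8\kappa_2\Delta$, which is at most $1/2$ for small $\Delta$. By Eqn.~\eqref{eq:conf}, each class has mass at most $1/4$. After splitting, Lemma~\ref{lem:split} gives accuracy regret at least $\Delta$. By Eqns.~\eqref{eq:drop} and \eqref{eq:conf}, the pairwise regret is at most
\[
\Delta\,m\,(s'-s)\le2\kappa_2\Delta^2L(s,s')\le2\kappa_1\kappa_2\,\Delta^2\omega(8\kappa_2\Delta).
\]
Add a purely positive instance with score $H$ and a purely negative instance with score $-H$, with masses that bring each class to $1/2$. This does not decrease $W^*$ or the accuracy regret, and it increases $W(f)$ by an amount that tends to $0$ as $H\to\infty$. Since $\omega$ is positive and non-decreasing, the theorem holds with $\kappa=\max\{8\kappa_2,3\kappa_1\kappa_2\}$ and $H$ large.\qed

\subsection{Proof of Corollary~\ref{cor:rates}}\label{pf:rates}
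In all five families $\ln g$ is Lipschitz on $(-\infty,0]$, so Theorems~\ref{thm:upper} and \ref{thm:lower} apply. We estimate $\omega$.

If $\ln g$ is $K$-Lipschitz on all of $\R$, then $1/K\le\omega(\epsilon)\le\omega(1/2)$ for $\epsilon\le1/2$. This covers exponential, logistic and distance-weighted loss, for which $(g_0,K)$ equals $(1,1)$, $(1/2,1)$ and $(\rho^{-2},2/\rho)$, respectively.

For $q$-norm hinge loss $g_0=q$, and every $\epsilon$-drop has $1-s\ge\epsilon^{1/(q-1)}$. Applying $1-(1-x)_+^{q-1}\le qx$ with $x=(s'-s)/(1-s)$ gives $L(s,s')\ge(1-s)/q$. The pair $(1-\epsilon^{1/(q-1)},1)$ is an $\epsilon$-drop, and so
\[
\epsilon^{1/(q-1)}/q\le\omega(\epsilon)\le\epsilon^{1/(q-1)}.
\]

For general hinge loss $g_0=1$, and $g$ is $1/(2\rho)$-Lipschitz. Thus every $\epsilon$-drop has $L(s,s')\ge2\rho g(s)\ge2\rho\epsilon$, with equality for $(1+\rho-2\rho\epsilon,\,1+\rho)$. So $\omega(\epsilon)=2\rho\epsilon$.

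Substituting these estimates in the two theorems gives the last four bounds and the optimality of all five exponents.

It remains to find the constant for exponential loss. As in \citet{GZ}, we use the factorization $W(f)=A(t)B(t)$. It gives $W^*=(E\sqrt{\eta(1-\eta)})^2$: the lower bound is the Cauchy--Schwarz inequality, and it is approached by truncations of $\frac12\ln(\eta/(1-\eta))$. At the threshold $A(t)=B(t)$. Hence, with $h=f-t$,
\[
2\sqrt{W(f)}=A(t)+B(t)=E\sqrt{4\eta(1-\eta)+\big(\eta e^{-h}-(1-\eta)e^{h}\big)^2}.
\]
Where $(2\eta-1)h\le0$, the last square is at least $(2\eta-1)^2$. Jensen's inequality for the Euclidean norm then gives
\[
4W(f)\ge4W^*+\Delta_{1/2}(f,t)^2,
\]
which is the stated bound. For sharpness, take two equally likely instances with $\eta=(1\pm\theta)/2$ and scores $\mp u$, where $u>0$. The threshold is $0$, the accuracy regret is $\theta$, and $r(f)\to\theta^2/4$ as $u\to0$.\qed

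\subsection{Proof of Theorem~\ref{thm:pair}}\label{pf:pair}
Let $k=-\psi'$, and define $a_\psi$ and $b_\psi$ like $a$ and $b$, with $k$ in place of $g$.

\medskip\noindent\textbf{(iii) implies (i).}
If $\psi$ is a multiple of $\phi$, this is Corollary~\ref{cor:exact}. Suppose that Eqn.~\eqref{eq:link} holds. Then $g$ and $k$ are positive everywhere. Let $f^*=\beta^{-1}\ln(\eta/(1-\eta))$. Two instances with conditional probabilities $\eta,\eta'$ and score difference $u$ contribute to $W$ a positive multiple of $\eta(1-\eta')\phi(u)+\eta'(1-\eta)\phi(-u)$. The derivative of this expression is
\[
g(u)\big[\eta'(1-\eta)e^{\beta u}-\eta(1-\eta')\big],
\]
so its unique minimizer is the difference of the two values of $f^*$. The minimizers of $R_\phi$ are therefore the shifts of $f^*$. Likewise, $\eta\psi(u)+(1-\eta)\psi(-u)$ has derivative $k(u)[(1-\eta)e^{\beta u}-\eta]$, so $f^*$ is the unique minimizer of the univariate $\psi$-risk. Hence $f-t=f^*$, which is a Bayes classifier.

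\medskip\noindent\textbf{(i) implies (ii).}
A minimizer of $R_\phi$ gives a configuration balanced for $\phi$. If we multiply all the $\mu_j$ by $\lambda>0$ and normalize, the same scores remain a minimizer. Their $\psi$-thresholds are then the zeros of the non-decreasing function $\lambda b_\psi-a_\psi$, and there is at least one, say $t$.

Fix $i$. If $\lambda\mu_i>\nu_i$, then (i) forces $t<s_i$, so $\lambda b_\psi(s_i)\ge a_\psi(s_i)$. If $\lambda\mu_i<\nu_i$, then (i) forces $t\ge s_i$, so $\lambda b_\psi(s_i)\le a_\psi(s_i)$. Letting $\lambda\to\nu_i/\mu_i$ from both sides gives $\mu_ia_\psi(s_i)=\nu_ib_\psi(s_i)$. Thus the configuration is balanced for $\psi$.

\medskip\noindent\textbf{(ii) implies (iii).}
By (ii), each configuration given by Lemma~\ref{lem:chain} for $\phi$ is also balanced for $\psi$. Using the two scores $0$ and $s$, we get
\[
k(s)g(-s)=k(-s)g(s)\qquad\text{for }0\le s<\tau.
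\]
If $\tau<\infty$, continuity gives $k(\tau)=0$, and both sides vanish for $s\ge\tau$. Hence $k=\chi g$ on $\R$, where $\chi(s)=k(-|s|)/g(-|s|)$ is positive, continuous and even. If $\chi$ is constant, then $\psi$ is a multiple of $\phi$, since both vanish at $+\infty$.

For a configuration from Lemma~\ref{lem:chain}, put $J_{ij}=\mu_ig(s_i-s_j)-\mu_jg(s_j-s_i)$. The two balance conditions read
\begin{equation}\label{eq:flow}
\sum_jJ_{ij}=0\qquad\text{and}\qquad\sum_j\chi(s_i-s_j)J_{ij}=0.
\end{equation}
Take $(s_0,s_1,s_2)=(0,u,u+v)$ with $|u|,|v|<\tau$. The first condition gives $J_{10}=J_{21}=J_{02}$. The second, at $i=1$, gives $(\chi(u)-\chi(v))J_{10}=0$. So if $\chi(u)\ne\chi(v)$, all three numbers vanish, and eliminating the $\mu_i$ shows that
\begin{equation}\label{eq:alt}
\chi(u)\ne\chi(v)\quad\text{implies}\quad g(u)g(v)g(-u-v)=g(-u)g(-v)g(u+v).
\end{equation}

Suppose that $\tau<\infty$. We show that $\chi$ is constant. If $u,v\in(0,\tau)$ and $u+v\ge\tau$, the identity in Eqn.~\eqref{eq:alt} fails, because only its right side is zero. So $\chi(u)=\chi(v)$. Taking $v$ close to $\tau$ and using continuity, we find that $\chi=\chi(0)$ on $[0,\tau)$. Now assume that $\chi=\chi(0)$ on $[0,n\tau)$ for some $n\ge1$, and let $n\tau\le u<(n+1)\tau$. Use the scores $s_j=ju/(n+1)$ for $0\le j\le n+1$. All but the last are less than $n\tau$, so Eqn.~\eqref{eq:flow} at $i=0$ gives
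\[
(\chi(u)-\chi(0))\,J_{0,n+1}=0.
\]
Since $J_{0,n+1}=\mu_0g(-u)>0$, we get $\chi(u)=\chi(0)$. By induction $\chi$ is constant.

Suppose finally that $\tau=\infty$ and $\chi$ is not constant. Let $\Lambda(s)=\ln(g(-s)/g(s))$. By Eqn.~\eqref{eq:alt}, $\Lambda(u+v)=\Lambda(u)+\Lambda(v)$ whenever $\chi(u)\ne\chi(v)$. Given $u_0$, choose $v$ with $\chi(v)\ne\chi(u_0)$. For $u$ near $u_0$ and small $h$, continuity of $\chi$ gives
\[
\Lambda(u+h)+\Lambda(v)=\Lambda(u+v+h)=\Lambda(u)+\Lambda(v+h).
\]
So $\Lambda(u+h)-\Lambda(u)$ does not depend on $u$ in this range, and in particular $\Lambda(u+h)+\Lambda(u-h)=2\Lambda(u)$. Being continuous, $\Lambda$ is affine near $u_0$. As $u_0$ was arbitrary and $\Lambda(0)=0$, we have $\Lambda(s)=\beta s$ on $\R$, and $\beta>0$ because $g(+\infty)=0$. Since $\chi$ is even, $k(-s)/k(s)=g(-s)/g(s)=e^{\beta s}$. This is Eqn.~\eqref{eq:link}.\qed

\section{Conclusion and Open Problems}\label{sec:end}
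Fitting a threshold with the loss that was used for ranking gives a consistent classifier exactly for the regular losses. The pairwise and univariate problems need not share their solutions for this to happen. For the usual losses, the rule attains the best worst-case rate of any post-processing of the scores, and that rate is determined by the secant modulus.

Three questions remain open. First, the exact rate is not known for regular losses outside the tail condition of Theorem~\ref{thm:lower}. For these $\omega$ may vanish, although Theorem~\ref{thm:char} still gives a distribution-free bound. Second, our proofs use $g\ge0$, and so they do not cover non-monotone losses such as least square loss. Third, our regrets are taken with respect to all measurable functions. Lemma~\ref{lem:key} needs only the freedom to raise the scores on one set, and it would be useful to know which restricted function classes allow a similar argument.

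\end{document}
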